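# THE MEMORY NEEDED FOR PER-EPISODE SAFE IMITATION LEARNING: TIGHT BOUNDS AT SMALL SLACK AND HIGH CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian Generative Adversarial Imitation Learning (LGAIL) trains a memoryless policy to imitate an expert under a limit on expected cost. Individual episodes may still exceed the limit. We determine how much memory it takes to make them safe. Consider tabular episodic problems with indicator costs and an expert whose episodic cost never exceeds an integer $d$. The imitator must match the expert's occupancy measure and may exceed cost $(1+\epsilon)d$ with probability at most $\delta$. For $\epsilon$ below an absolute constant and $\delta\le\epsilon^5$, the worst-case number of memory states, over all environments and horizons, is

$$\Theta\big(\min\{d,\ \epsilon^{-2}\log(1/\delta)\}\big).$$

The lower bound is the main result. It allows the imitator randomization, a free clock, full knowledge of the problem, and a total variation error of $\epsilon^2/12$. For the upper bound, we show that $k+1\ge2$ states give exact imitation together with the Chernoff bound of a chi-square variable with $k$ degrees of freedom. Thus one bit gives exponential tails. With no memory, an exact imitator can come arbitrarily close to equality in Markov's inequality.

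## 1 INTRODUCTION

Safe imitation learning (safe IL) asks an agent to reproduce demonstrated behavior within a cost budget. LGAIL (Anonymous) adds a constraint on expected cost to Generative Adversarial Imitation Learning (GAIL) (Ho & Ermon, 2016) and optimizes over memoryless policies. Its experiments also use a stronger notion of safety: an episode is safe when its own total cost is within the limit. On PointGoal1, 70% of LGAIL's test episodes are safe in this sense.

How far can this fraction be raised while the agent still imitates the expert? Better optimization or more demonstrations need not help, because a memoryless agent may not know how much of its budget it has spent. Storing the accumulated cost solves the problem with $d+1$ memory states, where $d$ is the limit. We ask how few states suffice.

A lower bound has to overcome two difficulties. First, the state can reveal the time, and time can substitute for counting. Second, the safety requirement is one-sided, so the agent need not estimate its spending accurately. Our contributions are as follows.

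- **Lower bound.** For small $\epsilon$ and $d\ge KM$, we construct a problem on which every $M$-state controller with imitation gap at most $\epsilon^2/12$ exceeds $(1+\epsilon)d$ with probability at least $\epsilon^4e^{-K\epsilon^2M}/400$. Here $K$ is an absolute constant (Theorem 1).
- **Upper bound.** Every policy that always respects the limit can be imitated exactly with $M\ge2$ states and violation probability at most $e^{-\epsilon^2(M-1)/8}$, for $\epsilon\le1$ (Theorem 2). For small $\epsilon$ and $\delta\le\epsilon^5$, the two memory bounds agree up to a constant factor (Corollary 1).
- **The memoryless case.** Even when every demonstration is safe, exact solutions of the unregularized LGAIL problem can violate the limit in almost every episode (Proposition 1).

## 2 RELATED WORK

**Risk-Sensitive Imitation Learning.** Every policy shares its occupancy measure with a Markov policy (Derman & Strauch, 1966), but their cost distributions can differ. Lacotte et al. (2019) add a tail-risk constraint to GAIL. The closest work is that of Lazzati & Metelli (2025), who show that Markov policies cannot always match an expert's return distribution. They condition the expert's actions on a rounded cumulative reward. With horizon $H$, grid width $\theta$ uses $O(H/\theta)$ memory states and gives Wasserstein error at most $H\theta$. We use the same conditioning device with a different memory.

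**Per-Episode Constraints.** Castellano et al. (2022) and McMahan & Zhu (2024) enforce almost-sure budgets by adding the accumulated cost to the state. The latter also round it to a grid whose size grows with the horizon. These works show that memory is needed, but do not determine how much is needed for a given violation probability.

**Approximate Counting.** Randomized counters go back to Morris (1978). Nelson & Yu (2022) describe a subsampling threshold test with $O(\epsilon^{-2}\log(1/\delta))$ states, so the order of our upper bound is familiar. What Theorem 2 adds is exact imitation with a chi-square bound on the whole tail, at every memory size from one bit upward.

The lower bound of Nelson & Yu concerns counters without a clock and is tight up to a constant factor in *bits*. Aldous & Shepp (1987) give the sharp variance bound for absorption times of time-homogeneous chains. Ajtai et al. (2022) and Wang (2024) allow a clock but treat deterministic counters. Our lower bound allows both a clock and randomization, and is tight up to a constant factor in *states*. We know of no earlier bound with these properties.

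**Weak-Type Inequalities.** The $\ell^2$ estimate in Lemma 2 is an instance of discrete maximal regularity (Blunck, 2001). We pass from it to a weak-type estimate by adapting the obstacle decomposition of Ouyang, Spector & Stockdale (2026).

## 3 PRELIMINARIES

**Constrained Markov Decision Process (CMDP).** We use the episodic setting in which LGAIL is evaluated. There are finite state and action spaces, an initial distribution, a transition kernel $\mathcal T$, a horizon $H$, and a cost $c(s,a)\ge0$. An *indicator cost*, as assumed for LGAIL, takes values in $\{0,1\}$. The state includes the step index, so every policy has a free clock.

The episodic cost is $C=\sum_{h=1}^Hc(s_h,a_h)$. General policies may be randomized and history-dependent. A policy is *$d$-safe* if $C\le d$ almost surely.

**Imitation Objective.** The occupancy measure is $\nu_\pi(s,a)=\frac1H\sum_h\mathbf P_\pi(s_h=s,a_h=a)$. Let $V(\pi,r)$ be the expected total reward. The imitation gap to an expert $\pi_E$ is

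$$\Delta(\pi)=\frac1H\max_{0\le r\le1}\big(V(\pi_E,r)-V(\pi,r)\big)=\|\nu_\pi-\nu_{\pi_E}\|_{TV}.$$

With a tabular discriminator and no regularizer, the problem behind LGAIL is

$$\min_{\pi\text{ memoryless}}\Delta(\pi)\quad\text{s.t.}\quad\mathbf E_\pi C\le d.\tag{1}$$

**Finite Memory.** An *$M$-state controller* has a memory set of size $M$, a fixed initial memory, and a kernel $\kappa(a,m'\mid s,m)$ that draws the action and the next memory. Memoryless policies are the case $M=1$.

## 4 PER-EPISODE SAFE IMITATION LEARNING

We define the task in Subsection 4.1, describe the two constructions in Subsection 4.2, and state the results in Subsection 4.3.

### 4.1 PROBLEM FORMULATION

To isolate the role of memory, we let the controller depend on the true CMDP and the true expert. A lower bound then applies to every learning algorithm, whatever its data and running time.

**Definition 1.** *$M^*(d,\epsilon,\delta,\eta)$ is the least $M$ such that, for every CMDP with indicator costs and every $d$-safe expert, some $M$-state controller satisfies $\Delta\le\eta$ and $\mathbf P(C>(1+\epsilon)d)\le\delta$.*

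### 4.2 CONSTRUCTIONS

**The hard environment.** Let $G\ge1$ be half the first return time of simple random walk on $\mathbb Z$. Classically,

$$\mathbf E\,w^G=\varphi(w):=1-\sqrt{1-w},\qquad \mathbf P(G>t)=\binom{2t}{t}4^{-t}\ge\frac1{2\sqrt t}\quad(t=1,2,\dots).\tag{2}$$

Fix integers $n,q,T\ge1$. An episode has $2T$ rounds of $q$ steps each. At the first step of some rounds, the agent receives an *offer*. Accepting costs one unit at each step of that round. Declining ends all offers.

A fresh copy of $G$ is drawn at the start, which counts as round $0$, and immediately after each acceptance. A draw in round $t$ has one of three outcomes:

- If $G>T$, the agent reaches the *goal*, keeps this status, and gets no more offers.
- If $t+G\le T$, the next offer arrives in round $t+G$.
- Otherwise there are no more offers.

The state records the step index, whether the current round has been accepted, and the status: goal, finished, or the round of the next offer. The expert accepts the first $n$ offers and then declines. The gaps are so heavy-tailed that elapsed time is a poor guide to the number of offers accepted.

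**The controller.** Let $\pi$ be $d$-safe. Draw marks $X_1,\dots,X_k$ independently and uniformly from $(0,d]$, and run $\pi$ independently of them. Let $A_h$ be the cost accumulated before step $h$, and put $m_h=\#\{i:X_i\le A_h\}$. Define

$$\kappa(a,m'\mid s,m)=\mathbf P_\pi(a_h=a,\ m_{h+1}=m'\mid s_h=s,\ m_h=m),\tag{3}$$

where $h$ is the step index of $s$. On null conditioning events, define $\kappa$ arbitrarily. The marks serve only to define $\kappa$. The controller stores nothing but $m\in\{0,\dots,k\}$.

### 4.3 THEORETICAL ANALYSES

**Theorem 1.** *(Lower bound) There are absolute constants $K,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $M\ge1$ and $d\ge KM$ be integers. There is a CMDP with two actions, indicator costs and horizon at most $18d^2/\epsilon^2$, and a deterministic $d$-safe expert, such that every $M$-state controller with $\Delta\le\epsilon^2/12$ satisfies*

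$$\mathbf P\big(C>(1+\epsilon)d\big)\ \ge\ \frac{\epsilon^4}{400}\,e^{-K\epsilon^2M}.$$

The proof, in Appendix A, has two parts. First, no function of the time and a small memory can fall by nearly one at each acceptance. Such a function would describe a diffusion confined to a sparse set, which a weak-type inequality rules out. Second, we apply this fact to the expected number of remaining acceptances under slightly tilted dynamics. Its fluctuations allow a tilt of size $O(\epsilon)$ per acceptance to push the cost over the limit.

**Theorem 2.** *(Upper bound) Consider any CMDP with nonnegative costs, any $d>0$, any $d$-safe policy $\pi$, and any integer $k\ge1$. The controller (3) has occupancy measure $\nu_\pi$, and*

$$\mathbf E_\kappa\exp\Big(\frac{ukC}{2d}\Big)\le(1-u)^{-k/2}\quad(0\le u<1),\qquad
\mathbf P_\kappa(C\ge td)\le e^{-\frac k2(t-1-\ln t)}\quad(t\ge1).$$

The first bound is the moment generating function of $\chi^2_k$ at $u/2$. The proof is in Appendix B.

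**Corollary 1.** *There is an absolute $\epsilon_0>0$ such that, for integers $d\ge1$ and all $0<\epsilon\le\epsilon_0$, $0<\delta\le\epsilon^5$ and $0\le\eta\le\epsilon^2/12$,*

$$M^*(d,\epsilon,\delta,\eta)=\Theta\big(\min\{d,\ \epsilon^{-2}\ln(1/\delta)\}\big),$$

*with absolute implied constants.*

For large $d$, the required number of bits is therefore $2\log_2(1/\epsilon)+\log_2\ln(1/\delta)$, up to an additive constant.

**Remark 1.** *(Unsafe experts)* LGAIL also considers limits stricter than the expert's. If a $d$-safe policy exists, apply Theorem 2 to the best $d$-safe imitator. The resulting controller has the same value for every objective that depends only on the occupancy measure, including regularized GAIL objectives.

## 5 AN EXAMPLE FOR MEMORYLESS POLICIES

A feasible policy in (1) satisfies $\mathbf P(C\ge L)\le d/L$ by Markov's inequality. Nothing better holds for its exact solutions, even if all demonstrations are safe. The example pools several experts, as the LGAIL experiments do. Its mechanism resembles the near-complete exchange of heat between two finely divided bodies (Mishchenko & Pshenichka, 2017).

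**Proposition 1.** *Let $L>d\ge1$ be integers and let $\beta>0$. There is a CMDP with indicator costs and $L$ deterministic memoryless experts, each with $C=d$ in every episode, for which the following holds. If $\pi_E$ is their uniform mixture, every solution of (1) has $\Delta=0$ and $\mathbf P(C=L)\ge d/L-\beta$.*

*Proof.* The first action chooses a lane in $\mathbb Z_L$. There are stages $j=0,\dots,L-1$. At stage $j$, the lanes in $I_j=\{j,\dots,j+d-1\}$ pay one unit. Between stages $j$ and $j+1$, lanes $j$ and $j+d$ pass through a crossing while the others wait.

A crossing is an $n\times n$ grid with moves *right* and *up*. The first lane enters at a uniform cell of the left column, and the second at a uniform cell of the bottom row. Leaving on the right leads to the first lane, and leaving at the top leads to the second. Cost-free delays ensure that cell $(x,y)$ is reached $x+y$ steps into the crossing and that all lanes reach the next stage together.

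Expert $i$ chooses lane $i$ and goes straight through each crossing. It stays in its lane and pays exactly $d$.

The mixture's occupancy measure is attained by a memoryless policy (Lemma 4), and that policy has expected cost $d$. Hence every solution of (1) has $\Delta=0$. It therefore chooses a uniform lane and tosses a fair coin in each grid cell.

Starting from $(1,y)$, such a policy leaves on the right only if at least $n$ of $2n-y$ fair tosses say *right*. By Hoeffding's inequality, this has probability at most $e^{-y^2/(4n)}$. Averaging over $y$, the policy fails to switch lanes with probability at most $\sqrt{\pi/n}$.

If it starts in $I_0$ and switches at every crossing it meets, it is in $I_j$ at each stage $j$ and pays $L$. This has probability at least $(d/L)(1-L\sqrt{\pi/n})$. Take $n$ large. □

With $d=25$ and $L=26$, over 96% of episodes can exceed the limit. Taking $L=d+1$ and $d$ large brings this fraction arbitrarily close to one. With $L=2d$, nearly half the episodes cost twice the limit.

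## 6 CONCLUSION

Extending LGAIL's safety from expected cost to individual episodes requires memory. For small slack $\epsilon$ and $\delta\le\epsilon^5$, the worst-case requirement is $\Theta(\min\{d,\epsilon^{-2}\log(1/\delta)\})$ states. The constants in our lower bound are very large, and we have not determined the answer for constant $\delta$ or for short horizons. Our results concern which controllers exist. The number of demonstrations needed to learn them is a separate question.

## REFERENCES

M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136, 2022.

D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.

Anonymous. Prescribed safety performance imitation learning from a single expert dataset. Manuscript.

S. Blunck. Maximal regularity of discrete and continuous time evolution equations. *Studia Mathematica*, 2001.

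A. Castellano, H. Min, J. Bazerque, and E. Mallada. Reinforcement learning with almost sure constraints. *L4DC*, 2022. arXiv:2112.05198.

C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.

J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.

J. Lacotte, M. Ghavamzadeh, Y. Chow, and M. Pavone. Risk-sensitive generative adversarial imitation learning. *AISTATS*, 2019.

F. Lazzati and A. M. Metelli. Imitation learning as return distribution matching. arXiv:2509.12026, 2025.

J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. *AISTATS*, 2024. arXiv:2311.05511.

E. G. Mishchenko and P. F. Pshenichka. Reversible temperature exchange upon thermal contact. *American Journal of Physics*, 2017.

R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.

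J. Nelson and H. Yu. Optimal bounds for approximate counting. *PODS*, 2022. arXiv:2010.02116.

Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

## A PROOF OF THE LOWER BOUND

### A.1 PROPERTIES OF THE GAPS

Let $S_j$ be the sum of $j$ independent copies of $G$, with $S_0=0$.

**Lemma 1.** *The following hold for $j\ge1$.*

*(a) $\mathbf P(S_j>t)\le2j/\sqrt t$ for $t\ge1$.*

*(b) $|1-\varphi(w)|\le4(1-|\varphi(w)|)$ for $|w|=1$.*

*(c) $\mathbf P(S_j=t)\le16/j^2$ for all $t$.*

*Proof.* (a) Put $w=1-1/t$. Then

$$(1-e^{-1})\,\mathbf P(S_j>t)\le\mathbf E[1-w^{S_j}]=1-\varphi(w)^j\le j/\sqrt t.$$

(b) Put $\zeta=1-\varphi(w)=\sqrt{1-w}$, so that $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le\sqrt2$. Expanding $|1-\zeta^2|^2=1$ gives $2\operatorname{Re}\zeta=|\zeta|\sqrt{2+|\zeta|^2}$. Hence

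$$2(1-|\varphi|)\ge1-|\varphi|^2=|\zeta|\big(\sqrt{2+|\zeta|^2}-|\zeta|\big)\ge(2-\sqrt2)|\zeta|\ge|\zeta|/2.$$

(c) For $|x|\le\pi$, we have $|1-e^{ix}|\ge2|x|/\pi$. By (b), $|\varphi(e^{ix})|\le\exp(-\sqrt{|x|/(8\pi)})$. Fourier inversion gives

$$\mathbf P(S_j=t)\le\frac1\pi\int_0^\infty e^{-j\sqrt{x/(8\pi)}}\,dx=\frac{16}{j^2}.\qquad\square$$

### A.2 A WEAK-TYPE INEQUALITY

An *array* is a summable real function $F_y(t)$ of integers $y\ge1$ and $t\in\mathbb Z$ that vanishes for all large $y$. Norms of arrays are taken over both variables. Let $\Gamma$ denote convolution in $t$ with the law of $G$. Define

$$(RF)_y=\sum_{j\ge0}\Gamma^jF_{y+j},\qquad(\nabla U)_y=U_y-U_{y+1}.$$

Then $U=RF$ is the unique array satisfying $U_y-\Gamma U_{y+1}=F_y$.

**Lemma 2.** *For every array $F$ and every $\lambda>0$,*

$$\#\{(y,t):|(\nabla RF)_y(t)|>\lambda\}\le54\|F\|_1/\lambda.$$

*Proof.* We first prove an $\ell^2$ bound. Extend an array $g$ by zero to $y\le0$. Under the Fourier transform in $y$ and $t$, the operator $\nabla R$ has multiplier $(1-z)/(1-z\varphi(w))$, where $|z|=|w|=1$ and $w\ne1$. By Lemma 1(b),

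$$|1-z|\le|1-z\varphi|+|1-\varphi|\le|1-z\varphi|+4(1-|\varphi|)\le5|1-z\varphi|.$$

Plancherel's theorem gives $\|\nabla Rg\|_2\le5\|g\|_2$.

Now suppose $F\ge0$. Starting from zero at large $y$, define two nonnegative arrays by downward recursion:

$$g_y=\min\{\Gamma b_{y+1}+F_y,\ \lambda\},\qquad b_y=(\Gamma b_{y+1}+F_y-\lambda)_+.$$

They satisfy $b_y+g_y=\Gamma b_{y+1}+F_y$, so $RF=b+Rg$. Since $\Gamma$ preserves mass, summing the recursion gives $\|g\|_1=\|F\|_1-\sum_tb_1(t)\le\|F\|_1$.

Wherever $b>0$, we have $g=\lambda$. Thus $b$ is nonzero at no more than $\|F\|_1/\lambda$ points, and $\nabla b$ at no more than twice as many. Elsewhere $\nabla RF=\nabla Rg$. Since $0\le g\le\lambda$,

$$\#\{|\nabla Rg|>\lambda\}\le25\|g\|_2^2/\lambda^2\le25\|F\|_1/\lambda.$$

This proves the lemma for $F\ge0$ with constant $27$. For general $F$, apply that bound to the positive and negative parts at threshold $\lambda/2$. □

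### A.3 SMALL MEMORY CANNOT TRACK A COUNT

A *chain of width $M$* is a Markov chain $v_0,v_1,\dots$ on a finite set of nodes and an absorbing state $\dagger$, with the following structure.

- Each node $v$ has an integer time $\tau(v)$, and at most $M$ nodes share a time.
- The start $v_0$ is fixed and has time $0$.
- A step from $v_j\ne\dagger$ draws a copy $G_j$ of $G$, independent of the past. It ends at $\dagger$ or at a node of time $\tau(v_j)+G_j$.

Let $v_N$ be the last node visited.

**Lemma 3.** *Consider a chain of width $M$ and a real function $\theta$ with $\theta(\dagger)=0$ and $\theta\ge1$ on nodes. Put*

$$\mathcal E=\mathbf E\sum_{j=0}^N|\theta(v_{j+1})-\theta(v_j)+1|.$$

*Then $\mathbf EN\le K_0(M+\mathcal E)$, where $K_0=2^{22}$.*

*Proof.* For $\xi$ uniform on $[0,1)$ and real $a,b$, we have $\mathbf E|\lfloor a+\xi\rfloor-\lfloor b+\xi\rfloor|=|a-b|$. So for some $\xi$, replacing $\theta$ by $\lfloor\theta+\xi\rfloor$ does not increase $\mathcal E$. We may therefore assume that $\theta$ is integer-valued.

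Put $Y=\theta(v_0)$. Telescoping gives $\mathbf EN\le Y+\mathcal E$. The case $Y=1$ follows, so assume $Y\ge2$.

Define the arrays

$$U_y(t)=\mathbf E\sum_{j=0}^N\mathbf 1\{\tau(v_j)=t,\ \theta(v_j)\ge y\},\qquad I_y(t)=\mathbf 1\{t=0,\ y\le Y\},$$

$$F_y(t)=\mathbf E\sum_{j=0}^N\mathbf 1\{\tau(v_j)+G_j=t\}\big(\mathbf 1\{\theta(v_{j+1})\ge y\}-\mathbf 1\{\theta(v_j)-1\ge y\}\big).$$

Summing absolute values over $y$ and $t$ gives $\|F\|_1\le\mathcal E$.

In $F_y$, the first indicator in parentheses contributes $U_y-I_y$. The second contributes $\Gamma U_{y+1}$, because $G_j$ is independent of $v_j$. Thus $U_y-\Gamma U_{y+1}=I_y+F_y$, and $U=RI+RF$. Applying $\nabla$ gives

$$(\nabla U)_y(t)=\mathbf P(S_{Y-y}=t)+(\nabla RF)_y(t)\qquad(1\le y\le Y).\tag{4}$$

The left side is the probability of visiting a node with time $t$ and value $y$. For each $t$, it is therefore nonzero for at most $M$ values of $y$.

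Consider the box $1\le y\le Y/2$, $1\le t\le16Y^2$, and put $\lambda=1/(64Y^2)$. Fix $y$ in this range. By Lemma 1(a) and (c), the probabilities $\mathbf P(S_{Y-y}=t)$ in the box sum to at least $1/2$, and each is at most $64/Y^2$. Those not exceeding $\lambda$ sum to at most $1/4$. Hence at least $Y^2/256$ of them exceed $\lambda$.

There are at least $Y/4$ choices of $y$, which gives at least $Y^3/1024$ such points. At each of them, (4) forces either $\nabla U\ne0$ or $|\nabla RF|>\lambda$. By Lemma 2,

$$Y^3/1024\le16Y^2M+54\cdot64\,Y^2\mathcal E.$$

It follows that $Y+\mathcal E\le2^{22}(M+\mathcal E)$. □

### A.4 PROOF OF THEOREM 1

**Parameters.** Let $d\ge4K_0M$. Put

$$n_0=\max\{4K_0M,\lceil1/\epsilon\rceil\},\quad q=\max\{1,\lfloor d/n_0\rfloor\},\quad n=\lfloor d/q\rfloor,\quad T=\lceil4n^2/\epsilon^2\rceil.$$

If $q=1$, then $n=d<2n_0$. Otherwise $n_0\le n<2n_0$ and $d<(n+1)q$. In both cases,

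$$4K_0M\le n\le2n_0,\qquad nq\le d\le(1+\epsilon)nq.\tag{5}$$

Use the environment of Subsection 4.2. Its expert is $d$-safe. Since $2n/\epsilon\le\sqrt T\le3n/\epsilon$, the horizon $2Tq$ is at most $18d^2/\epsilon^2$. By (2),

$$p:=\mathbf P(G>T)\ge\epsilon/(6n).$$

**Imitation forces many acceptances.** Let $N$ be the number of accepted offers, so that $C=qN$. By Lemma 1(a),

$$\mathbf E_{\pi_E}N\ge n\,\mathbf P(S_n\le T)\ge(1-\epsilon)n.$$

Each draw reaches the goal with conditional probability $p$, and at most one draw does so. Hence any policy reaches the goal with probability $p(1+\mathbf EN)$. Rewarding the goal status in the last $T$ rounds shows that $\Delta\ge\frac p2(\mathbf E_{\pi_E}N-\mathbf EN)$. An $M$-state controller with $\Delta\le\epsilon^2/12$ therefore has

$$\mathbf EN\ge(1-2\epsilon)n\ge n/2.\tag{6}$$

**The controller gives a chain of width $M$.** Let $v_0$ represent the start. Put $v_j=(t,m)$ if the $j$th acceptance occurs in round $t$ and the memory drawn with that action is $m$. Put $v_j=\dagger$ if $j>N$.

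The state at an offer is determined by its round, so $(t,m)$ determines the law of the future. Thus $(v_j)$ is a chain of width $M$. From every node, it moves to $\dagger$ with probability at least $p$.

**Tilting the chain.** Put $\sigma=72K_0\epsilon$, and take $\epsilon_0$ small enough that $\sigma\le1/2$. Write $v'$ for the successor of $v$. Set $\theta(\dagger)=0$, and define by backward induction on time

$$\mu(v)=\mathbf E_v\theta(v'),\qquad D(v)=\mathbf E_v(\theta(v')-\mu(v))_+,\qquad\theta(v)=1+\mu(v)+\sigma D(v).$$

Define a new chain $\mathbf P'$ by multiplying each transition probability out of a node $v$ by

$$\ell(v,v')=1+\sigma\big(\mathbf 1\{\theta(v')>\mu(v)\}-\mathbf P_v(\theta(v')>\mu(v))\big).$$

These factors satisfy

$$\ell\ge\tfrac12,\qquad\mathbf E_v\ell=1,\qquad\mathbf E_v\ell^2\le1+\sigma^2/4,\qquad\mathbf E_v[\ell\,\theta(v')]=\mu(v)+\sigma D(v).$$

The last identity gives $\theta(v_0)=1+\mathbf E'N$. Expanding the recursion for $\theta$ under the original law then gives

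$$\mathbf E'N=\mathbf EN+\sigma\mathcal D,\qquad\text{where }\mathcal D=\mathbf E\sum_{j=0}^ND(v_j).$$

We also have $\mathbf E_v|\theta(v')-\theta(v)+1|\le2D(v)+\sigma D(v)\le3D(v)$. Lemma 3, together with (5) and (6), yields

$$n/2\le K_0M+3K_0\mathcal D\le n/4+3K_0\mathcal D.$$

So $\mathcal D\ge n/(12K_0)$, and

$$\mathbf E'N\ge(1-2\epsilon)n+6\epsilon n=(1+4\epsilon)n.\tag{7}$$

**Returning to the original law.** Let $J=\lfloor(1+3\epsilon)n\rfloor+1$. Under $\mathbf P'$, each step ends at $\dagger$ with probability at least $p/2$. Hence

$$\mathbf E'N\le J-1+\mathbf E'(N-J+1)_+\le(1+3\epsilon)n+\frac2p\,\mathbf P'(N\ge J).$$

By (7), $\mathbf P'(N\ge J)\ge\epsilon np/2\ge\epsilon^2/12$.

This event depends only on the first $J\le4n$ steps of the chain. Their likelihood ratio has second moment at most $(1+\sigma^2/4)^J\le e^{\sigma^2n}$ under $\mathbf P$. The Cauchy–Schwarz inequality gives

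$$\mathbf P(N\ge J)\ge\frac{\epsilon^4}{144}e^{-\sigma^2n}.$$

On this event, (5) gives $C>(1+3\epsilon)nq\ge(1+\epsilon)^2nq\ge(1+\epsilon)d$.

Finally, $n\le8K_0M+4/\epsilon$. Take $K=8K_0(72K_0)^2$, and take $\epsilon_0$ so small that $4(72K_0)^2\epsilon_0\le1$. Then $\sigma^2n\le K\epsilon^2M+1$. Since $144e<400$, the theorem follows. □

## B PROOF OF THE UPPER BOUND AND THE COROLLARY

### B.1 MATCHING ONE-STEP LAWS

The following is the argument of Derman & Strauch (1966) on an augmented state space.

**Lemma 4.** *Run a policy $\pi$. Let $m_1$ be constant, and let $m_{h+1}$ be a function of $(s_1,a_1,\dots,s_h,a_h)$ and an independent random seed. Define $\kappa$ by (3). Then, for each $h$, the tuple $(s_h,m_h,a_h,m_{h+1},s_{h+1})$ has the same law under $\kappa$ as under $\pi$.*

*Proof.* The laws of $(s_1,m_1)$ agree. If the laws of $(s_h,m_h)$ agree, then (3) makes the laws of the first four coordinates agree. Given those coordinates, $s_{h+1}$ has law $\mathcal T(\cdot\mid s_h,a_h)$ in both processes. The claim follows by induction. □

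### B.2 PROOF OF THEOREM 2

Lemma 4 gives $\nu_\kappa=\nu_\pi$. Put $\rho=\sqrt{1-u}$, $\alpha=uk/(2d)$ and $c_h=c(s_h,a_h)$. Define

$$W_h(s,m)=\mathbf E_\kappa\big[e^{\alpha(c_h+\dots+c_H)}\rho^{\,m_{H+1}-m_h}\ \big|\ s_h=s,\ m_h=m\big],\qquad W_{H+1}=1.$$

We claim that

$$\mathbf E_\pi W_h(s_h,m_h)^2\le\mathbf E_\pi W_{h+1}(s_{h+1},m_{h+1})^2.\tag{8}$$

By Lemma 4, $W_h(s_h,m_h)=\mathbf E_\pi[Z\mid s_h,m_h]$, where

$$Z=e^{\alpha c_h}\rho^{\,m_{h+1}-m_h}W_{h+1}(s_{h+1},m_{h+1}).$$

Let $\omega$ be the whole state-action trajectory, and let $B_h=(\mathbf 1\{X_i\le A_h\})_{i\le k}$. By Jensen's inequality, the left side of (8) is at most $\mathbf E_\pi(\mathbf E_\pi[Z\mid\omega,B_h])^2$.

Fix $\omega$, and write $c=c_h$ and $b=d-A_h$. If $c=0$, then $\mathbf E_\pi[Z\mid\omega,B_h]=W_{h+1}(s_{h+1},m_{h+1})$, as required. Otherwise $d$-safety gives $0<c\le b\le d$. Put $x=c/b$.

Given $\omega$, the $k$ coordinates of $(B_h,B_{h+1})$ are independent. Consequently,

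$$\mathbf E_\pi[Z\mid\omega,B_h]=e^{\alpha c}(Q^{\otimes k}f)(B_h),$$

where $f(B)=W_{h+1}(s_{h+1},\sum_iB^i)$ and, for $g=(g_0,g_1)$,

$$(Qg)_0=(1-x)g_0+x\rho g_1,\qquad(Qg)_1=g_1.$$

Regard $Q$ as a map from $L^2$ of the new bit to $L^2$ of the old bit. These bits equal $0$ with probabilities $(b-c)/d$ and $b/d$, respectively. Expanding the squares gives

$$\|g\|^2-\|Qg\|^2=\frac cd\Big[(1-x)(g_0^2-2\rho g_0g_1+g_1^2)+xu\,g_1^2\Big].$$

Completing the square in either variable shows that $g_0^2-2\rho g_0g_1+g_1^2\ge u\max\{g_0^2,g_1^2\}$. Moreover,

$$\|g\|^2=g_1^2+\frac bd(1-x)(g_0^2-g_1^2)\le(1-x)\max\{g_0^2,g_1^2\}+xg_1^2.$$

Together these give $\|Q\|^2\le1-cu/d$. Hence $\|e^{\alpha c}Q^{\otimes k}\|=e^{\alpha c}\|Q\|^k\le1$. Averaging over $\omega$ proves (8).

Iterating (8) gives

$$\mathbf E_\kappa[e^{\alpha C}\rho^{\,m_{H+1}}]=\mathbf E\,W_1(s_1,0)\le\big(\mathbf E\,W_1(s_1,0)^2\big)^{1/2}\le1.$$

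Since $m_{H+1}\le k$, we obtain $\mathbf E_\kappa e^{\alpha C}\le\rho^{-k}=(1-u)^{-k/2}$. Markov's inequality with $u=1-1/t$ gives the tail bound. □

### B.3 PROOF OF COROLLARY 1

For $\epsilon\le1$, we have $\epsilon-\ln(1+\epsilon)\ge\epsilon^2/4$. Theorem 2 therefore gives $M^*\le1+\lceil8\epsilon^{-2}\ln(1/\delta)\rceil$.

Next apply Lemma 4 with $m_h=A_h\in\{0,\dots,d\}$. The resulting controller imitates exactly and satisfies $m_{h+1}=m_h+c_h$ almost surely. Thus $C=m_{H+1}\le d$, and $M^*\le d+1$.

For the lower bound, either $M^*>d/K$, or Theorem 1 applies with $M=M^*$. In the second case,

$$\delta\ge\frac{\epsilon^4}{400}e^{-K\epsilon^2M^*}\ge\frac{\delta^{4/5}}{400}e^{-K\epsilon^2M^*}.$$

Taking $\epsilon_0\le400^{-2}$ ensures that $\delta\le400^{-10}$. Then

$$K\epsilon^2M^*\ge\tfrac15\ln(1/\delta)-\ln400\ge\tfrac1{10}\ln(1/\delta).\qquad\square$$
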